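# The critical horizon for optimal investment in a linear delayed market with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a self-financing investor with power utility of exponent $\gamma\in(0,1)$ who trades a stock governed by a linear stochastic delay equation with jumps. The coefficients are constant, the volatility is positive, and the past enters the drift with nonnegative weights. The jumps have finite intensity, and the jump factors have moments of every real order. We determine exactly the horizons $T$ for which the consumption and portfolio problem has a finite value. If the drift contains the price at lag $\delta$, the condition is $T\le\delta\lfloor 1/\gamma\rfloor$ when there are no jumps and $T\le\delta$ when there are jumps and all of them are upward. If the price can jump downward, or if the past enters only through a moving average, the value is finite for every $T$.

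**Key-words:** Stochastic delay equations with jumps, optimal consumption and portfolio, well-posedness, moments of Girsanov densities.

*Mathematics Subject Classification (2020):* 91G10, 93E20, 34K50, 60H30.

## 1 Introduction

The subject of this paper is optimal investment in an asset whose growth depends on its earlier prices. The state of such a problem is a whole path segment. Explicit solutions are known mainly when the delay is placed in the wealth equation and the coefficients satisfy a relation that reduces the dimension, as in Øksendal and Sulem [15] and Chang, Pang and Yang [2].

David [3] allowed for jumps and delayed controls, and applied her results to a market in which the price itself is delayed. With constant coefficients and proportional jumps, this market consists of a bond with interest rate $b$ and a stock with price

$$
\begin{cases}
dS(t)=\Big(\mu S(t)+\alpha\displaystyle\int_{-\delta}^0S(t+s)\,ds+\beta S(t-\delta)\Big)dt+\sigma S(t)\,dB(t)+S(t^-)\displaystyle\int_{\mathbb R}\eta(k)\tilde N(dt,dk),\\[2mm]
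S(s)=\kappa(s),\quad s\in[-\delta,0].
\end{cases}\tag{1.1}
$$

An agent holding $n_1(t)$ shares receives the delayed gain $\beta n_1(t)S(t-\delta)\,dt$. The computations in [3, Section 5] treat this term as $\beta n_1(t-\delta)S(t-\delta)\,dt$, and the moving average likewise. For the resulting control system, without jumps and under a relation between the coefficients, they give a closed formula for the value at every horizon. We ask whether the value is finite at all when the gain is computed from the shares currently held.

The excess return of the stock is $m(t)=\mu-b+Y(t)+Z(t)$, where

$$
Y(t)=\frac{\alpha}{S(t)}\int_{-\delta}^0S(t+s)\,ds,\qquad Z(t)=\beta\,\frac{S(t-\delta)}{S(t)}.\tag{1.2}
$$

An agent who invests the proportion $\pi$ in the stock and consumes at rate $c$ has wealth

$$
dX(t)=\big[(b+\pi(t)m(t))X(t)-c(t)\big]dt+\pi(t)X(t^-)\Big(\sigma\,dB(t)+\int_{\mathbb R}\eta(k)\tilde N(dt,dk)\Big),\tag{1.3}
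$$

with $X(0)=x>0$. Given $\gamma\in(0,1)$, $\rho\in\mathbb R$ and $\theta\ge0$, set

$$
V(T)=\sup_{\pi,c}\ \frac1\gamma\,\mathbb E\Big[\int_0^Te^{-\rho t}c(t)^\gamma dt+\theta X(T)^\gamma\Big].
$$

**Problem 1.1** *Determine the horizons $T$ for which $V(T)<\infty$.*

We solve this problem under assumptions (A.1) and (A.2) below. Theorems 3.1 and 4.1 show that $V(T)<\infty$ **if and only if** $T\le T^*$, where

$$
T^*=\begin{cases}
\delta\lfloor1/\gamma\rfloor&\text{if }\beta>0\text{ and there are no jumps},\\
\delta&\text{if }\beta>0\text{ and there are jumps, all upward},\\
\infty&\text{if }\beta=0\text{ or there are downward jumps}.
\end{cases}\tag{1.4}
$$

The critical horizon does not depend on $\mu,b,\sigma,\alpha$, on the initial path, or on the size of $\beta>0$. For example, without jumps an investor with square-root utility has a finite value for exactly two delay periods, however small $\beta>0$ is. When $T^*<\infty$, the value is bounded on $(0,T^*]$ and infinite immediately afterwards.

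The integer in (1.4) counts echoes. A rise of $\log S$ at a large speed $v$ during a time $s$ has probability about $e^{-v^2s/2\sigma^2}$. The delay term can then repeat this rise in each later period at no further cost. An agent who bets on $n$ such rises multiplies wealth by about $e^{nv^2s/2\sigma^2}$, which suggests the threshold $\gamma n=1$. Most of the work lies in showing that no other scenario does better, and that the value is still finite at the threshold.

Kim and Omberg [7] found infinite values beyond a critical horizon for an Ornstein–Uhlenbeck risk premium. See also Korn and Kraft [8], and Gabih, Kondakji and Wunderlich [4] for sufficient conditions with several assets and partial information. For such Gaussian premia the question is governed by the explosion of a Riccati equation. Portfolio choice with delay has also been studied for premia that are linear in past returns, by He, Li and Li [5] and Li and Liu [10], and for delayed external factors, by Sheu, Sun and Zhang [16]. Arriojas, Hu, Mohammed and Pap [1] proved absence of arbitrage and completeness for Brownian markets with delayed prices. These results do not decide Problem 1.1, in which the premium is an exponential of past returns. The general duality theory [9] takes finiteness as a hypothesis. To our knowledge, the problem has not been considered before.

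We use the martingale method [6], and the known fact that downward jumps limit leverage (see Liu, Longstaff and Pan [12]). When $\alpha=0$ and there are no jumps, cutting (1.1) into delay periods produces the Brownian queues in series of O'Connell and Yor [14]. The integration by parts in (3.4) is in the spirit of the time reversal behind their Burke theorem, see also [13]. The additional ingredients are a choice of weights that yields the exact moment, and an estimate that exploits the link between the end of one period and the start of the next.

Section 2 contains the assumptions and four preliminary results. Section 3 proves finiteness up to $T^*$, and Section 4 proves that the value is infinite beyond it. Section 5 returns to the two examples of [3] in the case without jumps.

## 2 Notation and preliminary results

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $\lambda(dk)dt$. We write $\tilde N$ for the compensated measure and use the augmented natural filtration $(\mathcal F_t)$. The following assumptions hold throughout.

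**(A.1)** $\mu,b\in\mathbb R$, $\ \alpha,\beta\ge0$, $\ \sigma,\delta>0$, and $\kappa$ is continuous and strictly positive.

**(A.2)** $\eta>-1$, $\ \eta\ne0$ $\lambda$-a.e., and $\int(1+\eta)^r d\lambda<\infty$ for every $r\in\mathbb R$. In particular $\lambda$ is finite.

Lognormal jump factors satisfy (A.2). There are *no jumps* if $\lambda=0$, and there are *downward jumps* if $\lambda(\eta<0)>0$.

A control $(\pi,c)$ is admissible if it is predictable, $c\ge0$, $\int_0^T(\pi^2+c)\,dt<\infty$ a.s., and $X(t),X(t^-)>0$ on $[0,T]$.

Rescaling time and the price preserves the form of the problem and the ratio $T/\delta$. We therefore take $\sigma=1$ and $\kappa(0)=1$. We write $\mathcal E$ for the stochastic exponential and $C$ for a finite deterministic constant that may change from line to line. Put

$$
\xi=\log S,\qquad\Psi=Y+Z,\qquad\mu_0=\mu-\tfrac12-\int\eta\,d\lambda,\qquad q=\frac\gamma{1-\gamma},
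$$

$$
L(t)=\exp\Big(\int_0^tm\,dB+\frac12\int_0^tm^2ds\Big).
$$

**Proposition 2.1 The price process.** *Equation (1.1) has a unique solution. It is strictly positive, and*

$$
d\xi(t)=(\mu_0+\Psi(t))\,dt+dB(t)+\int_{\mathbb R}\log(1+\eta(k))\,N(dt,dk).\tag{2.1}
$$

*Moreover, $\mathbb E\exp(K\int_0^T\Psi\,dt)<\infty$ for all $K,T>0$.*

*Proof.* Let $G$ be the geometric Lévy process that solves (1.1) for $\alpha=\beta=0$. Then (1.1) is equivalent to the pathwise linear equation

$$
\Big(\frac SG\Big)'(t)=\frac1{G(t)}\Big(\alpha\int_{-\delta}^0S(t+s)\,ds+\beta S(t-\delta)\Big).
$$

This gives existence, uniqueness, positivity, and $S(t)=G(t)\exp(\int_0^t\Psi\,ds)$, hence (2.1).

For $r\ge2$, Itô's formula, (A.2) and Young's inequality bound the drift of $S^r$ by

$$
C\Big(S(t)^r+S(t-\delta)^r+\int_{-\delta}^0S(t+s)^rds\Big).
$$

Localization and Gronwall's lemma give $\mathbb ES(T)^r<\infty$. By (A.2), $1/G(T)$ also has all moments. The Cauchy–Schwarz inequality proves the last assertion. $\square$

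**Proposition 2.2 Duality bound.** *Let $H$ be a positive continuous adapted process with $H(0)=1$. Suppose that $HX+\int_0^\cdot Hc\,dt$ is a supermartingale for every admissible control. Then*

$$
V(T)\le\frac{x^\gamma}\gamma\,\Gamma^{1-\gamma},\qquad
\Gamma=\mathbb E\Big[\int_0^Te^{-\frac{\rho t}{1-\gamma}}H(t)^{-q}dt+\theta^{\frac1{1-\gamma}}H(T)^{-q}\Big].\tag{2.2}
$$

*One may always take $H(t)=e^{-bt}/L(t)$. In particular, $V$ is bounded on $(0,T]$ if $\sup_{t\le T}\mathbb EL(t)^q<\infty$.*

*Proof.* We have $\mathbb E[\int_0^THc\,dt+H(T)X(T)]\le x$. Hölder's inequality with exponents $1/\gamma$ and $1/(1-\gamma)$ gives (2.2). For $H=e^{-bt}/L$, the product rule shows that $HX+\int Hc\,dt$ is a nonnegative local martingale. $\square$

**Proposition 2.3 Change of measure.** *Suppose that there are no jumps. The law of $\xi$ on $C([0,T])$ is equivalent to Wiener measure $\mathbb W$, with density*

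$$
\Lambda(T)=\exp\Big(\int_0^T(\mu_0+\Psi)\,d\xi-\frac12\int_0^T(\mu_0+\Psi)^2dt\Big).
$$

*With $b_0=b-\frac12$, we have $L(T)=\Lambda(T)e^{-b_0\xi(T)+b_0^2T/2}$. The process $1/L$ is a martingale, and $\mathbb EL(t)^r$ is nondecreasing in $t$ for each $r>0$.*

*Proof.* We use [11, Theorem 7.7]. It states that a solution of $d\xi=f(t,\xi)dt+dB$, $\xi(0)=0$, with $f$ nonanticipating, has a law equivalent to $\mathbb W$, with the Girsanov density, if $\int_0^Tf^2dt<\infty$ a.s. under both laws. Here $\Psi$ is continuous along every continuous path, so the condition holds.

The formula for $L$ follows from $m=\mu_0+\Psi-b_0$. It gives $\mathbb E[1/L(T)]=1$, so the positive local martingale $1/L$ is a martingale. The last assertion follows from Jensen's inequality. $\square$

For a bounded measurable function $h$, let $Y^h,Z^h,\Psi^h$ be obtained from (1.2) by putting $S=e^h$.

**Proposition 2.4 Probability of a tube.** *Fix $\varepsilon\in(0,1]$ and $t_0\in[0,T)$. Let $t_1\in(t_0,T]$ and $h:[-\delta,t_1]\to\mathbb R$ be $\mathcal F_{t_0}$-measurable, with $h=\xi$ on $[-\delta,t_0]$ and $h$ Lipschitz on $[t_0,t_1]$. With norms in $L^2(t_0,t_1)$, put*

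$$
I=\|\dot h-\mu_0-\Psi^h\|+(e^{2\varepsilon}-1)\|\Psi^h\|.
$$

*Let $\mathcal T$ be the event that no jump occurs in $(t_0,t_1]$ and $|\xi-h|<\varepsilon$ on $[t_0,t_1]$. Then*

$$
\mathbb P(\mathcal T\mid\mathcal F_{t_0})\ge\exp\big(-\tfrac12I^2-C_\varepsilon(1+I)\big),
$$

*where $C_\varepsilon$ depends only on $\varepsilon$, $T$ and $\lambda(\mathbb R)$.*

*Proof.* Condition on $\mathcal F_{t_0}$ and on the absence of jumps in $(t_0,t_1]$. The latter has conditional probability at least $e^{-\lambda(\mathbb R)T}$ and does not affect $B$.

Until it leaves $(-\varepsilon,\varepsilon)$, the process $w=\xi-h$ solves $dw=f\,dt+dB$ with $f=\mu_0+\Psi^{h+w}-\dot h$. During this time $e^{-2\varepsilon}\Psi^h\le\Psi^{h+w}\le e^{2\varepsilon}\Psi^h$. Replace $f$ by $0$ after the exit time. This does not change the probability of the event $A$ that no exit occurs, and now $\|f\|\le I$ along every path.

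Put $a=\mathbb W(A)$, so that $a\ge\mathbb W(\sup_{[0,T]}|w|<\varepsilon)>0$. Since $\mathbb E_{\mathbb W}|\int f\,dw|\le I$, Girsanov's theorem and Jensen's inequality under $\mathbb W(\cdot\mid A)$ show that the probability of $A$ is

$$
\mathbb E_{\mathbb W}\Big[1_A\exp\Big(\int f\,dw-\frac12\|f\|^2\Big)\Big]\ge a\exp\Big(-\frac Ia-\frac{I^2}2\Big).\qquad\square
$$

## 3 Finiteness up to the critical horizon

**Theorem 3.1 Sufficient condition.** *Assume (A.1) and (A.2). If $T$ is finite and $T\le T^*$, then $V$ is bounded on $(0,T]$.*

The proof rests on three propositions, of which the third is the main estimate.

**Proposition 3.2 Downward jumps.** *If there are downward jumps, then $V$ is bounded on $(0,T]$ for every $T$.*

*Proof.* Choose $\bar\pi>0$ with $\lambda(\eta\le-1/\bar\pi)>0$. Since wealth stays positive, $N$ a.s. does not charge the predictable set $\{(t,k):\pi(t)>\bar\pi,\ \eta(k)\le-1/\bar\pi\}$. Taking its compensator gives $\pi\le\bar\pi$, $dt\otimes d\mathbb P$-a.e. Put

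$$
H(t)=\exp\Big(-bt-\bar\pi\int_0^t\Psi\,ds\Big)\,\mathcal E\big(-(\mu-b)B\big)(t).
$$

The nonnegative process $HX+\int Hc\,dt$ has drift $(\pi-\bar\pi)\Psi HX\le0$, so it is a supermartingale. By Proposition 2.1, $\sup_{t\le T}\mathbb EH(t)^{-q}<\infty$. Apply Proposition 2.2. $\square$

**Proposition 3.3 Absence of echoes.** *Suppose that there are no downward jumps, and that $\beta=0$ or $T\le\delta$. Then $\sup_{t\le T}\mathbb EL(t)^r<\infty$ for every $r>0$.*

*Proof.* Fix $\varepsilon>0$ with $r\varepsilon^2<1$. Choose $\hat\kappa\in C^1([-\delta,0])$ with $\kappa\le\hat\kappa\le(1+\varepsilon)\kappa$. Put $\hat Z(t)=\beta\hat\kappa(t-\delta)/S(t)$, with $\hat Z=0$ if $\beta=0$, and let $\Phi=Y+\hat Z$. Then $\Psi\le\Phi\le(1+\varepsilon)\Psi$.

The process $S\Phi$ is absolutely continuous, with derivative at most $CS(1+\Psi)$. Since $S$ can only jump upward, $\Phi$ can only jump downward. Itô's formula for $\Phi=(S\Phi)e^{-\xi}$, together with $\Phi(t)\ge0$, gives

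$$
\int_0^t\Phi\,dB\le C+\int_0^t(C\Psi-\Psi^2)\,ds .
$$

Let $f=r(m-\Phi)$. Then $f^2\le r^2\varepsilon^2\Psi^2+C(1+\Psi)$ and $m^2\le\Psi^2+C(1+\Psi)$. Hence

$$
L(t)^r\le C\,\mathcal E\Big(\int f\,dB\Big)(t)\,\exp\int_0^t\Big(C\Psi-\frac r2(1-r\varepsilon^2)\Psi^2\Big)ds\le C\,\mathcal E\Big(\int f\,dB\Big)(t).
$$

The right-hand side has expectation at most $C$. $\square$

**Proposition 3.4 The critical moment.** *Suppose that there are no jumps and $\beta>0$. For every integer $n\ge2$,*

$$
\mathbb E\big[L(n\delta)^{1/(n-1)}\big]<\infty .
$$

*Proof.* Put $T=n\delta$ and $p=n/(n-1)$. By Proposition 2.3, the expectation equals

$$
C\,\mathbb E_{\mathbb W}\big[\Lambda(T)^pe^{-(p-1)b_0\xi(T)}\big].
$$

We work under $\mathbb W$, so that $\xi$ is a standard Brownian motion.

*Step 1: folding the time axis.* Itô's formula gives

$$
dY=\alpha\Big(1-\frac{S(t-\delta)}{S(t)}\Big)dt-Y\,d\xi+\frac12Y\,dt,
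$$

so $\int_0^TY\,d\xi\le C+\frac12\int_0^TY\,dt$. Also $(\mu_0+Y+Z)^2\ge Y^2+Z^2+2\mu_0(Y+Z)$. The term $-Y^2/2$ absorbs the terms linear in $Y$, and we obtain

$$
\log\Lambda(T)\le C+\mu_0\xi(T)+\int_0^TZ\,d\xi-\frac12\int_0^TZ^2dt-\mu_0\int_0^TZ\,dt.\tag{3.1}
$$

For $t\in[0,\delta]$ and $1\le k\le n$, let

$$
w_k(t)=\xi((k-1)\delta+t)-\xi((k-1)\delta).
$$

Then $w=(w_1,\dots,w_n)$ is an $n$-dimensional Brownian motion, and we use its natural filtration from now on. Put $M=\max_k\sup_t|w_k(t)|$. For $r=(r_2,\dots,r_n)\in(0,\infty)^{n-1}$, define

$$
Z_1(t)=\beta\kappa(t-\delta)e^{-w_1(t)},\qquad Z_k(t)=\beta r_k\,e^{w_{k-1}(t)-w_k(t)}\quad(2\le k\le n).
$$

Given $K\ge0$, set

$$
F(r)=\exp\sum_{k=1}^n\Big(p\int_0^\delta Z_k\,dw_k-\frac p2\int_0^\delta Z_k^2\,dt+K\int_0^\delta Z_k\,dt\Big).
$$

The factors $r_k$ come out of the integrals. Thus $\log F$ is a random polynomial in $r$ and may be evaluated at a random point.

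At the point $r^*$ given by $r_k^*=e^{-w_{k-1}(\delta)}$, we have $Z_k(t)=Z((k-1)\delta+t)$. The stochastic integrals in the original and the folded filtration agree, because they are limits in probability of the same Riemann sums. By (3.1), it suffices to prove that

$$
\mathbb E_{\mathbb W}\big[e^{KM}F(r^*)\big]<\infty\qquad\text{for every }K\ge0.\tag{3.2}
$$

*Step 2: passing to deterministic $r$.* Let $\varepsilon=1/(2n)$ and

$$
A(r)=\{|r_k/r_k^*-1|\le\varepsilon\text{ for }2\le k\le n\}.
$$

At $r=r^*$ we have $Z_k\le\beta e^{3M}$ for $k\ge2$. Suppose that $|y_k|\le\varepsilon e^{-3M}$ for $2\le k\le n$. With coordinatewise products,

$$
F(r^*(1+y))\,F(r^*(1-y))=F(r^*)^2\exp\Big(-p\sum_{k=2}^ny_k^2\int_0^\delta Z_k^2\big|_{r=r^*}\,dt\Big)\ge C^{-1}F(r^*)^2 .
$$

Hence $F(r^*)\le C[F(r^*(1+y))+F(r^*(1-y))]$. Average over these $y$, enlarge the domain to $|y_k|\le\varepsilon$, and change variables. This gives

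$$
F(r^*)\le Ce^{3nM}\int_{(0,\infty)^{n-1}}F(r)\,1_{A(r)}\prod_{k=2}^n\frac{dr_k}{r_k}.\tag{3.3}
$$

In the remaining steps $r$ is deterministic, so the $Z_k$ are adapted. No constant depends on $r$.

*Step 3: an exponential supermartingale.* Let $a_k=(k-1)/(n-1)$ and $\bar a_k=p-a_k$, so that $\bar a_{k+1}=1-a_k$. For $k\ge2$ we have $dZ_k=Z_k(dw_{k-1}-dw_k+dt)$. Therefore

$$
p\int_0^\delta Z_k\,dw_k=a_k\int_0^\delta Z_k\,dw_k+\bar a_k\Big(\int_0^\delta Z_k\,dw_{k-1}+\int_0^\delta Z_k\,dt+Z_k(0)-Z_k(\delta)\Big).\tag{3.4}
$$

For $k=1$, choose $\hat\kappa\in C^1$ with $\kappa\le\hat\kappa\le(1+1/p)\kappa$, and put $\hat Z(t)=\beta\hat\kappa(t-\delta)e^{-w_1(t)}$. Then $0\le p(\hat Z-Z_1)\le Z_1$. Since $\bar a_1=p$, Itô's formula for $\hat Z$ gives

$$
p\int_0^\delta Z_1\,dw_1\le-\int_0^\delta p(\hat Z-Z_1)\,dw_1+C+C\int_0^\delta Z_1\,dt-\bar a_1Z_1(\delta).\tag{3.5}
$$

The boundary terms in (3.4) and (3.5) add up to at most

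$$
\sum_{k=1}^{n-1}\big(\bar a_{k+1}Z_{k+1}(0)-\bar a_kZ_k(\delta)\big).
$$

On $A(r)$ each summand is nonpositive, because

$$
Z_{k+1}(0)\le(1+\varepsilon)\beta r_{k+1}^*,\qquad Z_k(\delta)\ge(1-\varepsilon)\beta r_{k+1}^*,\qquad\frac{\bar a_{k+1}}{\bar a_k}\le\frac{n-1}n\le\frac{1-\varepsilon}{1+\varepsilon}.
$$

The stochastic integrals add up to $\int_0^\delta D\cdot dw$, where

$$
D_1=Z_2-p(\hat Z-Z_1),\qquad D_k=a_kZ_k+(1-a_k)Z_{k+1}\ \ (1<k<n),\qquad D_n=Z_n .
$$

We have $D_1^2\le Z_1^2+Z_2^2$ and, for $1<k<n$,

$$
D_k^2=a_kZ_k^2+(1-a_k)Z_{k+1}^2-a_k(1-a_k)(Z_k-Z_{k+1})^2 .
$$

Since $a_k+1-a_{k-1}=p$, summation gives

$$
p\sum_{k=1}^nZ_k^2-|D|^2\ \ge\ Q:=(p-1)Z_1^2+\sum_{k=2}^{n-1}a_k(1-a_k)(Z_k-Z_{k+1})^2 .
$$

Write $\mathcal E_D=\mathcal E(\int D\cdot dw)(\delta)$. We have shown that, on $A(r)$,

$$
F(r)\le C\,\mathcal E_D\exp\Big(C\sum_{k=1}^n\int_0^\delta Z_k\,dt-\frac12\int_0^\delta Q\,dt\Big).\tag{3.6}
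$$

*Step 4: the degenerate direction.* The form $Q$ vanishes when $Z_1=0$ and $Z_2=\dots=Z_n$, so it cannot absorb the linear term in (3.6) by itself. We use the event $A(r)$ once more. Put

$$
\tilde w=w-\int_0^\cdot D\,dt,\qquad\tilde M=\max_k\sup_t|\tilde w_k(t)|,\qquad R=\tilde M+\int_0^\delta\sqrt Q\,dt,\qquad\ell=\int_0^\delta Z_2\,dt .
$$

The quantities $Z_1$, $|Z_k-Z_2|$ for $k\ge2$, and $|D_k-Z_2|$ for all $k$, are at most $C\sqrt Q$. Hence there is a constant $C_1$ with

$$
\Big|w_k(t)-\int_0^tZ_2\,ds\Big|\le C_1R\qquad(1\le k\le n,\ 0\le t\le\delta).
$$

On $A(r)$ it follows that

$$
Z_2(t)\le2\beta\,e^{-w_1(\delta)+w_1(t)-w_2(t)}\le2\beta\,e^{-\ell+3C_1R}.
$$

Integrating over $t$ gives $\ell e^\ell\le2\beta\delta e^{3C_1R}$, so $\ell\le C(1+R)$. Also $|\log r_k|\le M+1$ on $A(r)$. Consequently, on $A(r)$,

$$
M+\sum_{k=1}^n\int_0^\delta Z_k\,dt+\sum_{k=2}^n|\log r_k|\le C(1+R).\tag{3.7}
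$$

*Step 5: integration.* The function $C\sqrt Q-Q/2$ is bounded above. Thus (3.6) and (3.7) imply

$$
e^{(K+3n)M}F(r)1_{A(r)}\le C\,e^{-\sum_k|\log r_k|}\,\mathcal E_D\,e^{C\tilde M}.
$$

If $D$ is replaced by $0$ from the first time that $|D|\ge j$, Girsanov's theorem gives $\mathbb E_{\mathbb W}[\mathcal E_De^{C\tilde M}]=\mathbb E_{\mathbb W}e^{CM}<\infty$. Letting $j\to\infty$, Fatou's lemma gives the same upper bound for $D$ itself. Since $\int_0^\infty e^{-|\log s|}ds/s=2$, inequality (3.3) and Tonelli's theorem prove (3.2). $\square$

*Proof of Theorem 3.1.* Downward jumps are covered by Proposition 3.2. In their absence, Propositions 3.3 and 2.2 cover the cases $\beta=0$ and $T\le\delta$.

In the remaining case there are no jumps, $\beta>0$, and $T\le n\delta$ with $n=\lfloor1/\gamma\rfloor\ge2$. Then $q\le1/(n-1)$. Propositions 2.3 and 3.4 give $\sup_{t\le T}\mathbb EL(t)^q<\infty$, and Proposition 2.2 applies. $\square$

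## 4 Infinite value beyond the critical horizon

**Theorem 4.1 Necessary condition.** *Assume (A.1) and (A.2). If $T>T^*$, then $V(T)=\infty$. This remains true if the supremum is restricted to controls whose portfolio $\pi$ is nonnegative and bounded, with a bound that may depend on the control.*

*Proof.* Since $T^*<\infty$, we have $\beta>0$ and there are no downward jumps. Every bounded predictable $\pi\ge0$ is therefore admissible with $c=0$.

It suffices to show that $\sup\mathbb EX(T)^\gamma=\infty$ over such controls, for every $T>T^*$. Indeed, we can apply this at some $T'\in(T^*,T)$, then hold only the bond and consume at the rate $X(T')e^{b(t-T')}/(2(T-T'))$.

If $c=0$ and no jump occurs while $\pi\ne0$, equations (1.3) and (2.1) give

$$
\log X(T)=\log x+bT+\int_0^T\pi\,d\xi+\int_0^T\Big(\big(\tfrac12-b\big)\pi-\tfrac12\pi^2\Big)dt.\tag{4.1}
$$

**Case 1: no jumps.** Let $n=\lceil T/\delta\rceil$, so that $\gamma n>1$. Put $\tau=T-(n-1)\delta\in(0,\delta]$.

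*A periodic pattern.* Given $v,\ell>0$, let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$ and $d_k=-(k-1)\log(v/\beta)$. Let $\phi:[0,\infty)\to\mathbb R^n$ be the periodic path that moves linearly through

$$
0\ \to\ d\ \to\ d+\ell\mathbf 1\ \to\ \ell\mathbf 1\ \to\ 0,
$$

where the four legs last $1$, $\ell/v$, $1$ and $\ell$. Its period is $\omega=2+\ell+\ell/v$. Define

$$
J=\int_0^\omega\Big(\dot\phi_1^2+\sum_{k=2}^n\big(\dot\phi_k-\beta e^{\phi_{k-1}-\phi_k}\big)^2\Big)dt .
$$

On the second leg, $\dot\phi_k=v$ for all $k$ and $\beta e^{\phi_{k-1}-\phi_k}=v$ for $k\ge2$. This leg contributes $v\ell$. The fourth leg contributes $c_0\ell$, where $c_0=1+(n-1)(1+\beta)^2$. The contributions of the other two legs do not depend on $\ell$. Hence

$$
\lim_{\ell\to\infty}\frac{\gamma nv\ell-J}\omega=\frac{(\gamma n-1)v-c_0}{1+1/v}.
$$

Since $\gamma n>1$, we can fix $v$, and then $\ell$, so that

$$
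\Delta:=\frac\tau\omega(\gamma nv\ell-J)-\beta^2T>0 .
$$

*The target path.* Let $u=j\omega/\tau$, where the integer $j$ tends to infinity. Define

$$
g((k-1)\delta+s)=\phi_k(us)\qquad(0\le s\le\tau,\ 1\le k\le n),
$$

and put $g=0$ elsewhere on $[0,T]$. The function $g$ is Lipschitz, and it is bounded uniformly in $u$. Let $h=\log\kappa$ on $[-\delta,0]$ and

$$
h(t)=-\frac t\delta\log u+g(t),\qquad t\in[0,T].
$$

We have $h(t)\le C-(t/\delta)\log u$ on all of $[-\delta,T]$. It follows that

$$
Y^h(t)\le C\int_0^\delta u^{s/\delta}ds\le\frac{Cu}{\log u}\quad\text{on }[0,T],\qquad Z^h(t)\le Cu^{t/\delta}\quad\text{on }[0,\delta].
$$

Both bounds have $L^2$ norm $o(u)$. On $[\delta,T]$ we have $Z^h(t)=\beta ue^{g(t-\delta)-g(t)}$. Outside the $n$ intervals carrying the pattern, this equals $\beta u$, and $\dot g=0$. Therefore

$$
\|\dot h-\mu_0-\Psi^h\|^2\le u^2\Big(\frac\tau\omega J+\beta^2T+o(1)\Big),\qquad\|\Psi^h\|\le Cu .
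$$

Proposition 2.4 with $t_0=0$ and $t_1=T$ gives

$$
\log\mathbb P(\mathcal T)\ge-\frac{u^2}2\Big(\frac\tau\omega J+\beta^2T+C\varepsilon+o(1)\Big),\tag{4.2}
$$

where $C$ does not depend on $\varepsilon$ or $u$.

*The portfolio.* There are $nj$ time intervals on which $g$ runs through a second leg, each of length $\ell/(uv)$. Take $\pi=uv$ on these intervals and $\pi=0$ elsewhere. On $\mathcal T$, the increment of $\xi$ over each interval is at least $\ell-2\varepsilon-o(1)$. By (4.1), on $\mathcal T$,

$$
\log X(T)\ge nj\,uv\Big(\frac\ell2-2\varepsilon-o(1)\Big)\ge\frac{u^2}2\Big(\frac\tau\omega nv\ell-C\varepsilon-o(1)\Big).
$$

Together with (4.2), this gives

$$
\log\mathbb EX(T)^\gamma\ge\frac{u^2}2\big(\Delta-C\varepsilon-o(1)\big).
$$

For small fixed $\varepsilon$, the right-hand side tends to infinity.

**Case 2: upward jumps.** Now $T>\delta$. We produce one high price by a burst of jumps and bet on its echo.

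*The burst.* Choose $0<l_1<l_2$ such that $K_0=\{k:l_1\le\log(1+\eta(k))\le l_2\}$ has positive $\lambda$-measure. For a large integer $j$, put $t_0=e^{-2jl_2-2}$. Let $E_j$ be the event that $(0,t_0]$ contains exactly $j$ jumps, all with marks in $K_0$, and that $\sup_{[0,t_0]}|B|\le1/4$. Then

$$
\mathbb P(E_j)\ge\frac12\,e^{-\lambda(\mathbb R)t_0}\frac{(\lambda(K_0)t_0)^j}{j!}\ge e^{-Cj^2}.
$$

On $E_j$, equation (2.1) gives $\xi(t)-\xi(s)\ge-1$ for $0\le s\le t\le t_0$. Thus $\Psi\le C$ on $[0,t_0]$, and then $jl_1-1\le\xi(t_0)\le jl_2+1$. With $u=S(t_0)$, we obtain

$$
u\ge e^{jl_1-1},\qquad t_0\le u^{-2},\qquad S\le eu\ \text{ on }[0,t_0].
$$

*The target path.* On $E_j$, put $t_1=t_0+\delta+1/u$. This is less than $T$ for large $j$. Extend $h=\xi$ beyond $t_0$ as follows:

- $h=\log u$ on $[t_0,t_0+1/u]$;
- $h$ then decreases linearly to $0$ in time $u^{-2/3}$, and stays at $0$ until $t_0+\delta$;
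- $h(t_0+\delta+s)=\log(1+\beta us)$ for $0\le s\le1/u$.

We have $\int_{-\delta}^{t_1}e^hdt\le Cu^{1/3}$ and $h\ge0$ on $[t_0,t_1]$. Hence $Y^h\le Cu^{1/3}$ on that interval. Furthermore,

$$
Z^h\le C\ \text{ on }[t_0,\delta],\qquad Z^h\le Cu\ \text{ on }[\delta,\delta+t_0],\qquad Z^h=\dot h\le\beta u\ \text{ on }(\delta+t_0,t_1).
$$

The quantity $I$ of Proposition 2.4 therefore satisfies $I\le Cu^{1/3}\log u+C\varepsilon\sqrt u$. So, uniformly on $E_j$,

$$
\log\mathbb P(\mathcal T\mid\mathcal F_{t_0})\ge-C\varepsilon^2u-o(u).
$$

*The portfolio.* Let $a=\log(1+\beta)$. Take $\pi=au$ on $E_j\times(t_0+\delta,t_1]$ and $\pi=0$ otherwise. For each $j$, this portfolio is predictable and bounded. By (4.1), on $E_j\cap\mathcal T$,

$$
\log X(T)\ge au(a-2\varepsilon)-\tfrac12a^2u-C .
$$

For small fixed $\varepsilon$ and all large $j$, it follows that

$$
\log\mathbb EX(T)^\gamma\ge-Cj^2+\frac{\gamma a^2}4\,e^{jl_1-1}.
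$$

The right-hand side tends to infinity with $j$. $\square$

Since the proof produces infinite utility from consumption on a bounded interval, the infinite-horizon problem has infinite value for every discount rate whenever $T^*<\infty$.

## 5 Applications

We return to the two examples of [3], now for self-financing portfolios. In this section there are no jumps and $\beta>0$, and we keep the normalization $\sigma=1$.

By Proposition 2.3, $d\mathbb Q=L(T)^{-1}d\mathbb P$ defines an equivalent martingale measure, under which $\xi$ is a Brownian motion with drift $b_0$. The processes $\xi$ and $B$ generate the same filtration. By martingale representation, every bounded claim can be replicated with bounded wealth.

### Example 1: Mean-variance portfolio selection

In this example the wealth is allowed to become negative. The problem degenerates at every horizon.

**Proposition 5.1** *For every $T>0$ and $A\in\mathbb R$, the infimum of $\operatorname{Var}X(T)$ over self-financing portfolios with bounded wealth, $X(0)=x$ and $\mathbb EX(T)=A$, is zero.*

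*Proof.* Let $s=\min(T,\delta)$ and $E_u=\{|\xi+\log u|\le1\text{ on }[s/2,s]\}$. For large $u$, the Gaussian density and the Markov property give $\mathbb Q(E_u)\ge e^{-C\log^2u}$.

On $E_u$ we have $Z\ge u/C$ on $[s/2,s]$. Equation (2.1) then forces $B(s)-B(s/2)\le C-u/C$. Hence $\mathbb P(E_u)\le e^{-u^2/C}$ for large $u$. The bounded claim

$$
xe^{bT}+(A-xe^{bT})\,\frac{\mathbb Q(E_u)-1_{E_u}}{\mathbb Q(E_u)-\mathbb P(E_u)}
$$

has price $x$ and mean $A$. Its variance is at most $C\,\mathbb P(E_u)/\mathbb Q(E_u)^2$, which tends to zero. $\square$

### Example 2: Optimal consumption and portfolio

The process $L$ is the density of $\mathbb P$ with respect to $\mathbb Q$. It is also the discounted wealth of the growth-optimal portfolio $\pi=m$ started from one unit. Our results determine which of its positive moments are finite, and hence the exact range in which the classical formulas of [6] apply.

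**Proposition 5.2**

*(i) For $r>0$, we have $\mathbb EL(T)^r<\infty$ if and only if $r(\lceil T/\delta\rceil-1)\le1$. In particular, the growth-optimal wealth has finite variance exactly when $T\le\delta$, and finite mean exactly when $T\le2\delta$.*

*(ii) Let $\theta>0$ and $\gamma\lceil T/\delta\rceil\le1$. Put $H(t)=e^{-bt}/L(t)$ and define $\Gamma$ by (2.2). Then $V(T)=x^\gamma\Gamma^{1-\gamma}/\gamma<\infty$. This value is attained by an admissible control with*

$$
c^*(t)=\frac x\Gamma\big(e^{\rho t}H(t)\big)^{-\frac1{1-\gamma}},\qquad X^*(T)=\frac x\Gamma\Big(\frac\theta{H(T)}\Big)^{\frac1{1-\gamma}}.
$$

*Proof.* (i) Sufficiency follows from Propositions 2.3, 3.3 and 3.4. Conversely, suppose that $\mathbb EL(T)^r<\infty$. By Propositions 2.3 and 2.2, the value is finite for $\gamma=r/(1+r)$. Theorem 4.1 then gives $\gamma\lceil T/\delta\rceil\le1$, which is the stated condition.

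(ii) By (i) and Proposition 2.3, $\Gamma<\infty$. Martingale representation gives a predictable process $\varphi$ with

$$
\mathbb E\Big[\int_0^THc^*ds+H(T)X^*(T)\,\Big|\,\mathcal F_t\Big]=x+\int_0^t\varphi\,dB .
$$

Define $X^*$ by $H(t)X^*(t)=x+\int_0^t\varphi\,dB-\int_0^tHc^*ds$. This process is continuous and strictly positive on $[0,T]$. By Itô's formula it solves (1.3) with consumption $c^*$ and portfolio $\pi^*=m+\varphi/(HX^*)$. This control is admissible and gives equality in (2.2). $\square$
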